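# The worst-case cost of estimation below the detection limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-dimensional signal of length $L$ and unit norm appears at unknown, well-separated locations in $N$ samples, and its copies fill a constant fraction of them. The samples are corrupted by white Gaussian noise of variance $\sigma^2$. For fixed $L$ and fixed accuracy, $N$ of order $\sigma^6$ suffices to estimate the signal, even when no occurrence can be located. We ask how large $N$ must be for an estimator to succeed on every signal when $L$ is not treated as a constant.

For all large $L$, all small accuracies and all $\sigma^2\ge 1/(2\log L)$, we determine the logarithm of the required $N$ up to absolute constant factors. When $\sigma^2\log L$ is fixed, the minimax error is of order $\log L/\log N$ throughout the range $L^C\le N\le \exp(cL/\log L)$. At a fixed small accuracy, a fixed power of $\sigma$ suffices only if $\sigma$ is exponentially large in $L$. We also show that for $3\le q\le\sqrt L$, recovering a signal from its first $q$ autocorrelations has worst-case condition number $\exp(\Theta(L/\log q))$. The results are statistical, and we make no claim about running time.

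## 1 Introduction

We study the estimation of a short signal $x$ from a long noisy sequence $y$ that contains many copies of it at unknown locations. This problem, now called multi-target detection, is an idealization of spike sorting, passive radar and blind system identification [5, 6].

When the signal-to-noise ratio (SNR) is high, one locates the copies and averages them. Bendory [5] observed that estimation remains possible when locating them is not. The first three autocorrelations of $x$ can be read from $y$ at any noise level, and they determine every signal up to translation. This gives an asymptotic estimation rate of $\sigma^6/N$. The inversion formula divides by the end entries of $x$, however, and is known to be unstable [7]. It therefore leaves open how much data is needed to estimate a long signal.

We answer this question on the logarithmic scale, in the worst case over signals and locations. We consider one signal of length $L$ and unit norm with well-separated occurrences, and all noise levels $\sigma^2\ge1/(2\log L)$. Theorem 2.1 gives matching upper and lower bounds for all large $L$ and all small accuracies $\varepsilon$. When $\sigma^2\log L$ is fixed, the required length satisfies

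$$
\log N\asymp\min\Big\{\frac{\log L}{\varepsilon},\ \frac{L}{\log L}+\log\frac1\varepsilon\Big\}. \tag{1.1}
$$

Thus polynomially many samples estimate every signal to a fixed accuracy, at any fixed fraction of the SNR needed for detection. Further accuracy is expensive. The minimax error decays only like $\log L/\log N$ until $N=\exp(\Theta(L/\log L))$, and then it falls to a negative power of $N$.

The two terms in (1.1) come from two different uses of high-order autocorrelations, developed in Section 3. For the first, we build a test polynomial from an almost invariant random walk on the frequencies of $x$. For the second, we show that some entrywise power of any signal has a steep edge, which forces its Fourier transform to be large at most frequencies. Section 4 constructs signals for which no estimator improves on these bounds.

The model was proposed with cryo-electron microscopy (cryo-EM) in mind, in the hope of reconstructing molecules that are too small to be picked from a micrograph [5, 7]. Our theorem concerns only the one-dimensional model. It shows that already there, a guarantee of the form $\mathrm{poly}(L)\,\sigma^6/N$ requires an assumption on the signal.

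## 2 Model

Let $x\in\mathbb R^L$ satisfy $\|x\|=1$, and extend it by zeros to $\mathbb Z$. The data is

$$
y=x*s+\sigma\xi\in\mathbb R^N,\qquad \xi\sim\mathcal N(0,I), \tag{2.1}
$$

where $s\in\{0,1\}^N$ marks the $M$ positions at which a copy of $x$ starts. We call $s$ *admissible* if these positions lie in $[L,N-2L]$, any two differ by at least $2L-1$, and $M\ge N/(8L)$. The estimator knows $L$ and $\sigma$. The support $s$ and the number $M$ are unknown nuisance variables.

We measure the error by

$$
\operatorname{dist}(x,x')=\min_{\tau\in\mathbb Z}\|x-x'[\cdot-\tau]\|.
$$

Accuracy $\varepsilon$ is *attainable* if some estimator satisfies $\operatorname{dist}(\hat x,x)\le\varepsilon$ with probability at least $2/3$, for every unit $x$ and every admissible $s$.

For large $L$, a known random template can be located among $L$ shifts precisely when $\|x\|^2/\sigma^2$ exceeds $2\log L$ [16]. We use this detection limit as the unit of noise and define

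$$
\rho=2\sigma^2\log L,\qquad \lambda=\log(L\rho).
$$

The regime below the limit is $\rho\ge1$. We also need an effective length and an autocorrelation order:

$$
\Lambda=2+\frac L\lambda,\qquad q_\varepsilon=\frac1\varepsilon\Big(1+\frac{\log\Lambda}{\log(1/\varepsilon)}\Big). \tag{2.2}
$$

Throughout, $L\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide such constants.

**Theorem 2.1.** *There are absolute constants $c,C,\varepsilon_0,L_0>0$ with the following property. Let $L\ge L_0$, $\rho\ge1$, $0<\varepsilon\le\varepsilon_0$ and $N\ge8L$, and put*

$$
\Phi=\min\Big\{q_\varepsilon\log\frac\rho\varepsilon,\ \ \frac L{\log\Lambda}+\log\frac\rho\varepsilon\Big\}.
$$

*(i) If $\log N\ge C\Phi$, then accuracy $\varepsilon$ is attainable. It is also attainable whenever $N\ge\varepsilon^{-2}\rho^C\exp(CL/\log\Lambda)$.*

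*(ii) If $\log N\le c\Phi$, then accuracy $\varepsilon$ is not attainable.*

For fixed $\rho$, the theorem reduces to (1.1), with constants depending on $\rho$. For fixed $\varepsilon$, the required length is

$$
N=(2\rho)^{\Theta(\log\Lambda)},
$$

with constants depending on $\varepsilon$. The exponent is of order $\log L$ as long as $\rho\le e^{\sqrt L}$, and it is bounded only when $\log\rho\gtrsim L$.

We will use the following inequality several times. It holds because $\log\rho+\log\Lambda\ge\lambda-\log\lambda$:

$$
q_\varepsilon\log\frac\rho\varepsilon\ \ge\ \frac{\log\rho+\log\Lambda}{\varepsilon}\ \ge\ \frac{\lambda}{2\varepsilon}. \tag{2.3}
$$

Earlier sample-complexity results for this model and its relatives fix the dimension and let $\sigma\to\infty$ [1, 2, 3, 6]. The closest finite-sample result is due to Little, Sanz-Alonso, Sweeney and Yang [14]. They obtain polynomial rates in a continuous version of (2.1), assuming upper and lower bounds on the Fourier transform of the signal.

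In the periodic counterpart, multi-reference alignment, Bandeira, Niles-Weed and Rigollet [4] showed that gaps in the spectrum can force the use of high-order moments. The high-dimensional analyses [12, 16] assume nonvanishing Fourier coefficients or a Gaussian prior. For general Gaussian mixtures, see [11, 15, 18]. In contrast with the periodic setting, the first three autocorrelations in (2.1) always determine the signal, so the obstruction must be quantitative.

## 3 Autocorrelation analysis

We first study how well the autocorrelations determine the signal, and then how well they can be estimated from the data. The autocorrelation of order $j$ is

$$
a_x^j[\ell_1,\dots,\ell_{j-1}]=\sum_{t\in\mathbb Z}x[t]\,x[t+\ell_1]\cdots x[t+\ell_{j-1}].
$$

Every entry that is not identically zero equals one with lags in $\{0,\dots,L-1\}$. Let $\delta_q(x,x')$ be the largest absolute difference between corresponding entries of $a_x^j$ and $a_{x'}^j$, over all $j\le q$.

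**Proposition 3.1.** *For all unit vectors $x,x'\in\mathbb R^L$ and all integers $q\ge3$,*

$$
\operatorname{dist}(x,x')\le\exp\Big(\frac{CL}{\log q}+Cq\log L\Big)\,\delta_q(x,x').
$$

The proof uses a harmonic-measure estimate in the spirit of [10] and the self-correction idea of [8]. The factor $1/\log q$ comes from choosing which power of $x$ to apply them to.

*Proof.* **A power with a steep edge.** Put

$$
w=\frac{x}{\|x\|_\infty},\qquad I=1+\lfloor\log_{1000}(q/3)\rfloor,\qquad T=\frac LI+\log L.
$$

For $0\le i\le I$, let $t_i$ be the first index with $|w[t_i]|\ge\exp(-1000^{1-i}T)$. These indices are nondecreasing, so $t_i-t_{i-1}\le T$ for some $i\ge1$. With $j=1000^{i-1}\le q/3$, we have

$$
|w[t_i]|^j\ge e^{-T},\qquad |w[t]|^j<e^{-1000T}\quad\text{for }t<t_{i-1}.
$$

The polynomial $G(z)=L^{-1}\sum_{t\ge t_{i-1}}w[t]^jz^{t-t_{i-1}}$ is bounded by one on the unit disc. Cauchy's estimate gives a point $z_0$ with $|z_0|=1/2$ and $|G(z_0)|\ge L^{-1}e^{-T}2^{-T}\ge e^{-3T}$.

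The function $\log|G|$ is subharmonic and nonpositive, and the Poisson kernel at $z_0$ is at least $1/3$. Hence the mean of $-\log|G|$ on the unit circle is at most $9T$. By Markov's inequality, $|G(e^{\mathrm i\theta})|\ge e^{-900T}$ on a set $E$ of normalized measure at least $0.99$. The omitted terms contribute at most $e^{-1000T}$. Since $\|x\|_\infty\ge L^{-1/2}$, the function $F(\theta)=\sum_tx[t]^je^{\mathrm it\theta}$ satisfies

$$
|F|\ge\kappa:=L^{-q}e^{-900T}\quad\text{on }E.
$$

**Recovering the shift.** Let $X(\theta)=\sum_tx[t]e^{\mathrm it\theta}$, and define $F',X'$ from $x'$ using the same $j$. Each of

$$
|F(\alpha)|^2,\qquad F(\alpha)F(\beta)\overline{F(\alpha+\beta)},\qquad F(\alpha)F(\beta)\overline{X(\alpha+\beta)} \tag{3.1}
$$

is a trigonometric polynomial with at most $4L^2$ coefficients. These coefficients are autocorrelation entries of order at most $3j\le q$. So each expression differs from its primed version by at most $4L^2\delta_q$.

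Let $\eta=4L^2\delta_q/\kappa^3$. Since $I\gtrsim\log q$, it suffices to prove $\operatorname{dist}(x,x')=O(\eta)$. We may assume that $\eta$ is smaller than a suitable absolute constant.

Set $\chi=F'/F$ on $E$. The first two expressions in (3.1) give $|\chi|=1+O(\eta)$ and

$$
\chi(\alpha)\chi(\beta)=\chi(\alpha+\beta)+O(\eta)\qquad\text{whenever }\alpha,\beta,\alpha+\beta\in E. \tag{3.2}
$$

Consider two lists with the same sum, each with at most four elements of $E$. Since $E$ has measure at least $0.99$, there is a $\gamma\in E$ whose translates by all partial sums of both lists lie in $E$. Multiply the product of $\chi$ over either list by $\chi(\gamma)$ and apply (3.2) repeatedly. This shows that the two products agree up to $O(\eta)$.

Define $\psi(\theta)$ as the mean of $\chi(\alpha)\chi(\theta-\alpha)$ over $\alpha\in E\cap(\theta-E)$. Each of these products equals $\psi(\theta)+O(\eta)$, and for all $\theta,\theta'$,

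$$
\psi(\theta+\theta')=\psi(\theta)\psi(\theta')+O(\eta). \tag{3.3}
$$

The mean of $\psi(\theta)\psi(\theta')\overline{\psi(\theta+\theta')}$ is therefore $\sum_m|\hat\psi(m)|^2\hat\psi(m)=1+O(\eta)$. Also $\sum_m|\hat\psi(m)|^2=1+O(\eta)$. Hence $|\hat\psi(\tau)|\ge1/2$ for some integer $\tau$. Integrating (3.3) against $e^{-\mathrm i\tau\theta'}$ gives $\psi(\theta)=e^{\mathrm i\tau\theta}+O(\eta)$.

Finally, every $\theta$ is a sum of two elements of $E$. The third expression in (3.1) then gives

$$
|X(\theta)-e^{-\mathrm i\tau\theta}X'(\theta)|\le C\eta\,(1+|X'(\theta)|).
$$

Parseval's identity completes the proof. □

For a coarser accuracy the exponential factor can be avoided, by adding many autocorrelation entries coherently. For a real polynomial $R$ on $\mathbb R^L$ with $R(0)=0$, let

$$
a_x(R)=\sum_{t\in\mathbb Z}R(x[t],\dots,x[t+L-1]).
$$

This is a linear combination of autocorrelation entries of order at most $\deg R$.

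Write a polynomial as $R(z)=\sum_j\langle R_j,z^{\otimes j}\rangle$ with symmetric tensors $R_j$, and set $\|R\|=\sum_j\|R_j\|_F$. This norm is submultiplicative, and it does not increase under composition with a linear contraction. Monomials have norm at most one. On the unit ball, $R$ is bounded by $\|R\|$ and has Lipschitz constant at most $\|R\|\deg R$.

**Proposition 3.2.** *Let $\lambda\ge\log L$ and $1/L\le\varepsilon\le1/2$, and define $\Lambda,q_\varepsilon$ by (2.2). For every unit $x\in\mathbb R^L$ there is a real polynomial $R_x$ with $R_x(0)=0$, $\|R_x\|\le1$ and $\deg R_x\le Cq_\varepsilon$, such that*

$$
a_x(R_x)-a_{x'}(R_x)\ge e^{-C\lambda/\varepsilon}
$$

*for every unit $x'\in\mathbb R^L$ with $\operatorname{dist}(x,x')\ge\varepsilon$.*

*Proof.* See Appendix B. □

We now turn to the data.

**Proposition 3.3.** *Let $q\ge2$ and $0<\delta\le1$. Let $\mathcal R$ be a finite family of real polynomials on $\mathbb R^L$ that vanish at zero, have degree at most $q$ and have norm at most one. Suppose that*

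$$
N\ge CL^5(1+2q\sigma^2)^q\,\delta^{-2}\log(2L|\mathcal R|).
$$

*Then there are statistics $\hat a(R)$ such that, for every unit $x$ and admissible $s$, with probability at least $2/3$ we have $|\hat a(R)-a_x(R)|\le\delta$ for all $R\in\mathcal R$.*

*Proof.* See Appendix A. □

*Proof of Theorem 2.1(i).* Given $\mathcal R$, let $\hat x$ be a unit vector minimizing $\max_{R\in\mathcal R}|a_{\hat x}(R)-\hat a(R)|$. On the event in Proposition 3.3, $|a_{\hat x}(R)-a_x(R)|\le2\delta$ for all $R\in\mathcal R$. We use two families.

First, take $q=\lceil3\sqrt\Lambda\,\rceil$, and let $\mathcal R$ consist of the monomials $z_0z_{\ell_1}\cdots z_{\ell_{j-1}}$ with $j\le q$. Here $\log(1+2q\sigma^2)\lesssim\lambda$. By Propositions 3.1 and 3.3, it suffices that

$$
N\ge\varepsilon^{-2}\exp(CL/\log\Lambda+Cq\lambda).
$$

Moreover, $q\lambda\lesssim\Lambda\lambda/\log\Lambda\lesssim L/\log\Lambda+\log\rho$. This proves the second assertion of (i), and with it the bound by the second term of $\Phi$.

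If $\varepsilon<2/L$, the second term of $\Phi$ is at most a constant times the first, and we are done. Otherwise, apply Proposition 3.2 with accuracy $\varepsilon/2$. Let $q\asymp q_\varepsilon$ bound the degree, and let $\beta=e^{-C\lambda/\varepsilon}$ be the resulting gap. Take a net $\mathcal Z$ of the unit sphere with mesh $\min\{\varepsilon/2,\beta/(20qL)\}$ and $\log|\mathcal Z|\lesssim L\lambda/\varepsilon$. Use $\mathcal R=\{R_z:z\in\mathcal Z\}$ and $\delta=\beta/5$.

Let $z\in\mathcal Z$ be nearest to $x$. The map $x\mapsto a_x(R_z)$ is $2qL$-Lipschitz, so

$$
a_z(R_z)-a_{\hat x}(R_z)\le\beta/10+2\delta<\beta.
$$

Thus $\operatorname{dist}(z,\hat x)<\varepsilon/2$, and $\operatorname{dist}(x,\hat x)\le\varepsilon$.

Since $q\lesssim\varepsilon^{-1}\log L$, we have $q\sigma^2\lesssim\rho/\varepsilon$. The condition of Proposition 3.3 therefore holds when $\log N\ge Cq_\varepsilon\log(\rho/\varepsilon)+C\lambda/\varepsilon$. By (2.3), this is the bound by the first term of $\Phi$. □

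## 4 Hard signals

The hard signals are periodic carriers multiplied by an analytic envelope. The envelope hides the ends of the signal, which the third-order inversion formula relies on. For moderate $\varepsilon$, the two carriers use frequencies with no short integer relation, and they differ in their phases. For small $\varepsilon$, we sample one smooth waveform on two grids half a sample apart.

**Proposition 4.1.** *There are absolute constants $c,C_1>0$ with the following property. Let $\lambda\ge\log L$, define $\Lambda,q_\varepsilon$ by (2.2), and suppose that*

$$
C_1\frac{\log\Lambda}{\Lambda}\le\varepsilon\le\frac1{480}.
$$

*Then there are unit vectors $x,x'\in\mathbb R^L$ with $\operatorname{dist}(x,x')>2\varepsilon$, random blocks $u,u'\in\mathbb R^{4L}$, and an integer $q\ge\max\{2,cq_\varepsilon\}$, such that*

$$
\|\mathbb Eu^{\otimes j}-\mathbb Eu'^{\otimes j}\|_F\le e^{-q\lambda}\qquad\text{for all }j\le q.
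$$

*The block $u$ consists of a single copy of $x$ starting at a random position in $[L,2L]$. The block $u'$ consists of a single copy of $x'$ starting in the same range.*

*Proof.* See Appendix C. □

*Proof of Theorem 2.1(ii).* Let $\varepsilon_1=C_1\log\Lambda/\Lambda$. Suppose first that $\varepsilon_1\le\varepsilon\le\varepsilon_0$. In particular, $\varepsilon\ge1/L$.

Let $\mathsf P,\mathsf P'$ be the laws of the two blocks after adding noise, and put $D_j=\mathbb Eu^{\otimes j}-\mathbb Eu'^{\otimes j}$. We use the standard moment expansion [4, 18]. Under pure noise, the likelihood ratios of two fixed blocks $v,v'$ have inner product $\exp(\langle v,v'\rangle/\sigma^2)$. Expanding this exponential and applying Cauchy–Schwarz gives

$$
4\operatorname{TV}(\mathsf P,\mathsf P')^2\le\sum_j\frac{\|D_j\|_F^2}{j!\,\sigma^{2j}}\le e^{1/\sigma^2}e^{-2q\lambda}+4\sum_{j>q}\Big(\frac e{q\sigma^2}\Big)^j. \tag{4.1}
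$$

Since $e^{1/\sigma^2}\le L^2$, the first term is at most $e^{-q\lambda}\le(\varepsilon/\rho)^q$. For the second, (2.3) gives $\log L\le2(1+\log\rho)\log\Lambda$. If $\varepsilon_0$ is small enough, then

$$
q\sigma^2\ge\frac{c\rho}{\varepsilon\log(1/\varepsilon)(1+\log\rho)}\ge2e\sqrt{\rho/\varepsilon}.
$$

It follows from (4.1) that $\operatorname{TV}(\mathsf P,\mathsf P')\le2(\varepsilon/\rho)^{q/4}$.

Build the data from $\lfloor N/(4L)\rfloor$ independent blocks, followed by pure noise. Every resulting support is admissible. An estimator with accuracy $\varepsilon$ distinguishes the two data distributions, so their total variation distance is at least $1/3$. Hence $2N(\varepsilon/\rho)^{q/4}\ge1/3$, and

$$
\log N\ge cq_\varepsilon\log(\rho/\varepsilon). \tag{4.2}
$$

For the remaining case, we note an elementary bound valid for all $\varepsilon\le\varepsilon_0$. Fix an admissible support and two unit vectors with $2\varepsilon<\operatorname{dist}(x,x')\le\|x-x'\|\le3\varepsilon$. The Kullback–Leibler divergence between the two data distributions is at most $CN\varepsilon^2/(L\sigma^2)$. By Pinsker's inequality, attainability requires $N\ge c\rho/\varepsilon^2$, and thus

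$$
\log N\ge\log(\rho/\varepsilon). \tag{4.3}
$$

Now let $\varepsilon<\varepsilon_1$. If $\varepsilon_1\le\varepsilon_0$, an estimator with accuracy $\varepsilon$ also has accuracy $\varepsilon_1$. Then (4.2) and (2.3) give $\log N\gtrsim\lambda/\varepsilon_1\gtrsim L/\log\Lambda$. If $\varepsilon_1>\varepsilon_0$, then $\Lambda$ is bounded, so $L\lesssim\log\rho$ for $L\ge L_0$. In both cases, together with (4.3), we obtain $\log N\gtrsim L/\log\Lambda+\log(\rho/\varepsilon)$. □

The same signals show that Proposition 3.1 is sharp.

**Corollary 4.2.** *For sufficiently large $L$ and $3\le q\le\sqrt L$, the least constant $K$ such that $\operatorname{dist}(x,x')\le K\delta_q(x,x')$ for all unit $x,x'\in\mathbb R^L$ satisfies $\log K\asymp L/\log q$.*

*Proof.* The upper bound is Proposition 3.1. For the lower bound, choose $\lambda$ so that $\Lambda=Cq^{3/2}$ for a large constant $C$. Then $\lambda\ge\log L$ for large $L$. Apply Proposition 4.1 with $\varepsilon=C_1\log\Lambda/\Lambda$. The order $q'$ it supplies satisfies $q'\ge q$ and $q'\lambda\gtrsim L/\log q$. Each entry of $a_x^j$ is a sum of at most $4L$ entries of $\mathbb Eu^{\otimes j}$. Hence $\delta_q(x,x')\le4Le^{-cL/\log q}$, while $\operatorname{dist}(x,x')\ge2/L$. □

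## 5 Conclusion

Every signal can be estimated below the detection limit, but the $\sigma^6/N$ law does not describe the worst-case cost for long signals. Theorem 2.1 determines that cost up to a fixed power. The extremal signals have small spectral mass over wide bands, which explains the role of spectral lower bounds in guarantees such as [14].

We have not identified the constants in the exponent or given an efficient algorithm attaining the bound. Sharp analogues for images, for mixtures of signals, for occurrences without separation, and for the cryo-EM model are not addressed here.

## A Estimating the autocorrelations

We prove Proposition 3.3. Add the polynomial $R_0(z)=z_0^2$ to $\mathcal R$, noting that $a_x(R_0)=1$.

There are $n=N-L+1$ windows of length $L$ in the data. Write them as $y_t=u_t+\sigma\xi_t$. Each meets at most one occurrence, so $\|u_t\|\le1$ and

$$
\sum_tR(u_t)=M\,a_x(R).
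$$

Define the real polynomial $\tilde R(z)=\mathbb E\,R(z+\mathrm i\sigma\xi')$, where $\xi'\sim\mathcal N(0,I_L)$ is independent of the data. The vector $\zeta=(\xi_t+\mathrm i\xi')/\sqrt2$ is a standard complex Gaussian. Since $\mathbb E\zeta^{\otimes l}=0$ for $l\ge1$, we have $\mathbb E\tilde R(y_t)=R(u_t)$.

For a symmetric tensor $A$ of order $l$, we have $\mathbb E|\langle A,\zeta^{\otimes l}\rangle|^2=l!\|A\|_F^2$, and different orders are orthogonal. Therefore

$$
\mathbb E|\langle R_j,(u_t+\sqrt2\sigma\zeta)^{\otimes j}\rangle|^2\le\|R_j\|_F^2\sum_l\binom jl^2l!\,(2\sigma^2)^l\le\|R_j\|_F^2(1+2j\sigma^2)^j.
$$

The Jensen and Minkowski inequalities give $\mathbb E\tilde R(y_t)^2\le V:=(1+2q\sigma^2)^q$.

Let $\eta=c\delta/L^2$, and clip $\tilde R(y_t)$ to the interval $[-V/\eta,V/\eta]$. This changes its mean by at most $\eta$. The windows in one residue class modulo $L$ are independent, and there are at least $N/(2L)$ of them. By Bernstein's inequality, their clipped average deviates from its mean by more than $\eta$ with probability at most $2\exp(-cN\eta^2/(LV))$.

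Take a union bound over the classes and over $\mathcal R$. With probability at least $2/3$, the average $m(R)$ of all $n$ clipped values is within $2\eta$ of $(M/n)a_x(R)$, for every $R$. We have $M/n\ge1/(8L)$ and $|a_x(R)|\le2L$. Thus $\hat a(R)=m(R)/m(R_0)$ has error at most $CL^2\eta\le\delta$. □

## B Proof of Proposition 3.2

Pad $x$ with zeros to length $k=5L$ and work on $\mathbb Z_k$. In this appendix, $\hat z(\omega)=k^{-1/2}\sum_tz[t]e^{2\pi\mathrm i\omega t/k}$ denotes the Fourier transform. The power spectrum $\mu=|\hat x|^2$ is a probability measure.

We will construct a function on $\mathbb Z_k$ that is almost invariant under a shift drawn from $\mu$. It will be supported on frequencies that a short $\mu$-random walk reaches with non-negligible probability. We then turn this function into a polynomial.

The first lemma is an instance of Turán's power-sum method [17].

**Lemma B.1.** *The set $S=\{\omega:\mu(\omega)\ge e^{-20\lambda}\}$ has at least $k/(5\Lambda)$ elements.*

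*Proof.* Let $m=\lceil\min\{\lambda,L\}\rceil$, so that $m\ge k/(5\Lambda)$. Suppose that $|S|\le m$. Let $g$ be the Fourier projection of $x$ onto $S$. Then $\|x-g\|_\infty\le r:=\sqrt k\,e^{-10\lambda}$.

Choose $t$ with $|x[t]|\ge L^{-1/2}$, and put $d=\lceil L/m\rceil$. For $m\le l<2m$, the point $t+ld$ lies in $[L,5L)$, where $x$ vanishes. So $|g[t+ld]|\le r$.

The sequence $l\mapsto g[t+ld]$ is a linear combination of $z_1^l,\dots,z_m^l$ with $|z_i|=1$. Let $p(z)=\prod_i(1-z/z_i)$, and let $h$ be the Taylor polynomial of $1/p$ of degree $m-1$. The absolute values of their coefficients sum to at most $2^m$ and $4^m$, respectively. The polynomial $1-ph$ contains only the powers $m,\dots,2m-1$, and it equals one at every $z_i$. Consequently $|g[t]|\le8^mr$. This gives $L^{-1/2}\le(8^m+1)r$, which is false because $m\le2\lambda$ and $L\le e^\lambda$. □

Put $D=\log(5\Lambda)$. A uniform element of $S$ has entropy at least $\log k-D$. For a probability measure $p$ on $\mathbb Z_k$ and an element $v$, define

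$$
\Delta_a(p,v)=\max_{0\le h\le a}\|p-p(\cdot-hv)\|_1.
$$

Let $u_{a,v}$ be the law of $bv$, where $b$ is uniform on $\{0,\dots,a-1\}$.

The next lemma uses the classical link between small entropy increments and almost invariance [13]. We find a good scale by pigeonholing and then dilate it to the scale we need. The dilation saves the factor $\log B$, which is what makes Theorem 2.1 sharp in $\varepsilon$.

**Lemma B.2.** *Let $\nu$ be a probability measure on $\mathbb Z_k$, and let $B\ge4$ be a power of two. There is a random variable*

$$
Z=AU+U'+\sum_lb_lv_l \tag{B.1}
$$

*whose law $p$ satisfies $\mathbb E_{v\sim\nu}\Delta_B(p,v)^2\le1/16$. Here $1\le A\le\sqrt B$ is a fixed integer, $U,U'$ are uniform on $S$, the $v_l$ have law $\nu$, and the $b_l$ are random integers in $[0,B]$. All these variables are independent, and*

$$
\sum_lb_l\le CB(1+D/\log B).
$$

*Proof.* For even $a$, let $Y_a=bv$, where $v\sim\nu$ and $b$ is independent and uniform on $\{0,\dots,a-1\}$. We claim that for any independent $Z$ with law $p$,

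$$
\mathbb E_{v\sim\nu}\Delta_a(p,v)^2\le128\,\big(H(Z+Y_a)-H(Z)\big), \tag{B.2}
$$

where $H$ denotes entropy.

Fix $v$. Let $e_b=\|p(\cdot-bv)-p*u_{a,v}\|_1$, and let $\bar e$ be its mean over $0\le b<a$. Pinsker's inequality gives $\bar e^2\le2(H(p*u_{a,v})-H(p))$. For $h\le a/2$, averaging the bound $\|p-p(\cdot-hv)\|_1\le e_b+e_{b+h}$ over $b<a/2$ gives $4\bar e$. Thus $\Delta_a(p,v)\le8\bar e$. Averaging over $v$ and using concavity of entropy proves (B.2).

Consider the powers of two $a$ in $[\sqrt B,B]$, in increasing order. There are at least $\frac12\log_2B$ of them. Start from $U$, and at each scale add $m=\lceil2^{14}D/\log_2B\rceil$ independent copies of $Y_a$, one at a time.

There are at least $2^{13}D$ steps. Their entropy increments are nonnegative and sum to at most $D$, so some step has increment at most $2^{-13}$. Let $a$ be its scale, and let $Z_1$, with law $p_1$, be the sum just before it. By (B.2), $\mathbb E_\nu\Delta_a(p_1,v)^2\le1/64$. The coefficients $b$ in $Z_1$ are below $a$, and they sum to at most $2ma$.

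Set $A=B/a$. Start again from $U'$ and add up to $\lceil2^{13}D\rceil$ copies of $Y_{2A}$. The same argument gives an independent partial sum $Z_0$, with law $p_0$, such that $\mathbb E_\nu\Delta_{2A}(p_0,v)^2\le1/64$.

Take $Z=AZ_1+Z_0$, with law $p$. Every integer $0\le h\le B$ has the form $Ah_1+h_0$ with $0\le h_1\le a$ and $0\le h_0<A$. Total variation does not increase under the map $(z_1,z_0)\mapsto Az_1+z_0$, so

$$
\Delta_B(p,v)\le\Delta_a(p_1,v)+\Delta_{2A}(p_0,v).
$$

This gives the bound $1/16$. Each coefficient of $Z$ is at most $B$, and their sum is at most $2mB+CD\sqrt B\le CB(1+D/\log B)$. □

Next we obtain an error of order $1/B$ for a single step.

**Lemma B.3.** *Let $B=4^I\ge16$ and $B_i=2^{-i}B$. There are probability measures $\nu_i\le B^3\mu$ for $1\le i\le I$, and laws $p_i$ supplied by Lemma B.2 for $(\nu_i,B_i)$, such that $p=p_1*\cdots*p_I$ satisfies*

$$
\mathbb E_{v\sim\mu}\|p-p(\cdot-v)\|_1^2\le100/B^2.
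$$

*Proof.* We construct the $p_i$ in order. Put $w_0=1$ and $w_i(v)=w_{i-1}(v)\Delta_{B_i}(p_i,v)^2\le4^i$. Suppose that $\mathbb E_\mu w_{i-1}\le16^{1-i}$. Then

$$
\nu_i=\big(16^{i-1}w_{i-1}+1-16^{i-1}\mathbb E_\mu w_{i-1}\big)\mu
$$

is a probability measure bounded by $64^i\mu\le B^3\mu$. Lemma B.2 gives $\mathbb E_\mu w_i\le16^{1-i}\,\mathbb E_{\nu_i}\Delta_{B_i}(p_i,v)^2\le16^{-i}$, so the induction continues.

Fix $v$ and write $\nabla p=p-p(\cdot-v)$. Split $p_i$ as $p_i*u_{B_i,v}+(p_i-p_i*u_{B_i,v})$. Since $\|\nabla u_{B_i,v}\|_1\le2/B_i$, every probability measure $p'$ satisfies

$$
\|\nabla(p_i*p')\|_1\le2/B_i+\Delta_{B_i}(p_i,v)\,\|\nabla p'\|_1.
$$

Iterating gives

$$
\|\nabla p\|_1\le\sum_{i=1}^I\frac2{B_i}\sqrt{w_{i-1}(v)}+2\sqrt{w_I(v)}.
$$

The $L^2(\mu)$ norm of the right side is at most $(8/B)\sum_i2^{-i}+2/B\le10/B$. □

We need the corresponding estimate for a square root. Define

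$$
\mathcal E_v(p)=\sum_\omega\big(\sqrt{p(\omega)}-\sqrt{p(\omega-v)}\big)^2.
$$

The following is a discrete variant of an inequality of Bobkov, Chistyakov and Götze for the Fisher information of a convolution [9].

**Lemma B.4.** *Every probability measure $p$ on $\mathbb Z_k$ satisfies $\mathcal E_v(p^{*4})\le72\,\|p-p(\cdot-v)\|_1^2$.*

*Proof.* The functional $\mathcal E_v$ is convex and translation invariant, so it does not increase under convolution.

Decompose each level set of $p$ into whole cosets of $\langle v\rangle$ and maximal progressions of step $v$. This writes $p$ as a mixture of uniform measures. Let $a$ be the length of a randomly chosen component, with $a=\infty$ for a whole coset. Each finite progression has two boundary edges, so $\mathbb E(2/a)=\|p-p(\cdot-v)\|_1$.

Take four independent components, of lengths $a_1,\dots,a_4$. If one is a whole coset, their convolution has zero energy. Otherwise, let $m$ be the second smallest length. We claim that the energy is at most $48/m^2$.

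Drop the shortest component, and cut each of the others into pieces with lengths in $[m,2m)$. Squared Hellinger distance does not increase under the map $t\mapsto tv$. By convexity, it is therefore enough to treat a convolution $g$ of three uniform measures on intervals of $\mathbb Z$ with such lengths.

The second differences of $g$ are bounded by $K=4/m^3$. If $d=g(t+1)-g(t)>0$, the preceding differences are at least $d-K,\ d-2K,\dots$. Since $g\ge0$, this forces $g(t+1)\ge d^2/(2K)$. Hence $(\sqrt{g(t+1)}-\sqrt{g(t)})^2\le2K$. The case $d<0$ is symmetric. At most $6m$ differences are nonzero, which proves the claim.

Finally, $m^{-2}\le\sum_{i<j}(a_ia_j)^{-1}$, and this sum has expectation $\frac32\|p-p(\cdot-v)\|_1^2$. □

**Reachable frequencies.** Choose a power of four $B\in[C/\varepsilon,4C/\varepsilon]$, with $C$ large. Let $p$ be given by Lemma B.3, and let $Z\sim p^{*4}$. Then $Z$ is a sum of $4I$ variables of the form (B.1). In each of them, write

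$$
\sum_lb_lv_l=\sum_{h=1}^{B_i}\ \sum_{l:\,b_l\ge h}v_l,
$$

and call the inner sums *layers*. Altogether, $Z$ is a sum of at most $4B$ layers and at most $4B$ elements of $S$. The total number of summands, counted with multiplicity, is at most

$$
J=CB(1+D/\log B)\lesssim q_\varepsilon.
$$

Given the coefficients $b_l$, a layer with $j$ terms has law $\nu_i^{*j}$. Except with probability $B^{-3}$, it takes a value $\omega$ with $\nu_i^{*j}(\omega)\ge1/(kB^3)$. For such a value, $\mu^{*j}(\omega)\ge B^{-3j}/(kB^3)$. Also, $\mu^{*(j+j')}(\omega+\omega')\ge\mu^{*j}(\omega)\mu^{*j'}(\omega')$. So with probability at least $1-4/B^2$, the variable $Z$ lies in

$$
\Omega=\{\omega:\ \mu^{*j}(\omega)\ge\kappa\text{ for some }j\le J\},\qquad \kappa=B^{-3J}(kB^3)^{-4B}e^{-80\lambda B}.
$$

Since $\varepsilon\ge1/L$, each of $\log B$, $D$ and $\log k$ is $O(\lambda)$. Thus $\kappa\ge e^{-C\lambda/\varepsilon}$.

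Let $f=\mathbf 1_\Omega\sqrt{p^{*4}}$, so that $\|f-\sqrt{p^{*4}}\|^2\le4/B^2$. Lemmas B.3 and B.4, together with the choice of $B$, give

$$
\tfrac12\le\|f\|^2\le1,\qquad\mathbb E_{v\sim\mu}\|f-f(\cdot-v)\|^2\le\varepsilon^2/4. \tag{B.3}
$$

**The test polynomial.** For each $\omega\in\Omega$, choose $j\le J$ with $\mu^{*j}(\omega)\ge\kappa$, and define on $\mathbb R^k$

$$
\phi_\omega(z)=\frac1{\mu^{*j}(\omega)}\sum_{v_1+\dots+v_j=\omega}\ \prod_{l=1}^j\overline{\hat x(v_l)}\,\hat z(v_l).
$$

The Fourier transform is unitary, so $\|\phi_\omega\|=\mu^{*j}(\omega)^{-1/2}\le\kappa^{-1/2}$. If $T_\tau$ denotes the cyclic shift, then $\phi_\omega(T_\tau x)=e^{2\pi\mathrm i\omega\tau/k}$. Set $\Psi=\sum_\omega f(\omega)\phi_\omega$ and

$$
Q(z)=\frac1k\sum_{\tau\in\mathbb Z_k}|\Psi(T_\tau z)|^2\Big(\langle T_\tau z,x\rangle-1+\frac{\varepsilon^2}2\Big).
$$

This is a real, shift-invariant polynomial of degree at most $2J+1$ and norm at most $2k/\kappa$.

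Let $x'$ be a unit signal with $\operatorname{dist}(x,x')\ge\varepsilon$. Since $k\ge2L$, each cyclic correlation $\langle T_\tau x',x\rangle$ equals an aperiodic one, so it is at most $1-\varepsilon^2/2$. Hence $Q(x')\le0$.

On the other hand, $1-\langle T_\tau x,x\rangle=\frac12\mathbb E_{v\sim\mu}|1-e^{2\pi\mathrm iv\tau/k}|^2$. By Parseval's identity and (B.3),

$$
Q(x)=\tfrac12\Big(\varepsilon^2\|f\|^2-\mathbb E_{v\sim\mu}\|f-f(\cdot-v)\|^2\Big)\ge\varepsilon^2/8.
$$

It remains to express $Q$ through windows of length $L$. Let

$$
R(z_0,\dots,z_{L-1})=Q(z_0,z_1,\dots,z_{L-1},0,\dots,0)-Q(0,z_1,\dots,z_{L-1},0,\dots,0).
$$

This polynomial vanishes when $z_0=0$. For any signal $z$ of length $L$, shift invariance makes the sum defining $a_z(R)$ telescope to $Q(z)-Q(0)$. Therefore $R_x=\kappa R/(4k)$ has norm at most one, and

$$
a_x(R_x)-a_{x'}(R_x)\ge\frac{\kappa\varepsilon^2}{32k}\ge e^{-C\lambda/\varepsilon}.\qquad\square
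$$

## C Proof of Proposition 4.1

By taking $C_1$ large, we may assume that $\Lambda$, and hence $L$, exceeds any given absolute constant. Note also that $\varepsilon\ge1/\Lambda\ge1/L$.

**The carriers.** We use

$$
f(t)=\sum_{i=1}^n\cos\frac{2\pi a_it}P,\qquad f'(t)=\sum_{i=1}^n\cos\Big(\frac{2\pi a_it}P+\varphi_i\Big),
$$

with sampling offsets $b=0$ and $b'\in\{0,1/2\}$. A prime always marks the second hypothesis. We will arrange that

$$
\frac1n\sum_{i=1}^n\cos\Big(\varphi_i-\frac{2\pi a_i(\tau+b')}P\Big)\le1-5\varepsilon^2\qquad\text{for all }\tau\in\mathbb Z. \tag{C.1}
$$

*Case 1: $\varepsilon\ge\Lambda^{-1/4}$.* Take $b'=0$ and $n=\lfloor\log\Lambda/(4\log(1/\varepsilon))\rfloor\ge1$. Choose a prime $P$ between $\frac12(5\varepsilon)^{-n}$ and $(5\varepsilon)^{-n}$, and put $q=\lfloor nP^{1/n}/12\rfloor$. Then

$$
2n\le\frac n{240\varepsilon}\le q<P\le\Lambda^{1/4}.
$$

In particular, $q\ge cq_\varepsilon$.

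The number of vectors $m\in\mathbb Z^n$ with $\|m\|_1\le q$ is at most $2^n\binom{n+q}n\le(4eq/n)^n<P$. For uniformly random $a\in\mathbb Z_P^n$, each nonzero such vector satisfies $\langle m,a\rangle\equiv0$ with probability $1/P$. So we can choose $a$ with

$$
\langle m,a\rangle\not\equiv0\pmod P\qquad\text{whenever }0<\|m\|_1\le q. \tag{C.2}
$$

Let $r=P^{-1/n}\ge5\varepsilon$. A ball of radius $r\sqrt n$ in $(\mathbb R/2\pi\mathbb Z)^n$ has normalized volume at most $(er^2/(2\pi))^{n/2}<1/P$. Choose $\varphi$ outside the $P$ such balls centered at the points $2\pi a\tau/P$. The inequality $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ then gives (C.1).

*Case 2: $\varepsilon<\Lambda^{-1/4}$.* Take $n=1$, $a_1=1$, $\varphi_1=0$ and $b'=1/2$. Put $P=\lfloor1/(5\varepsilon)\rfloor$ and $q=\lfloor P/2\rfloor$. Here $q_\varepsilon\le5/\varepsilon$, so $q\ge cq_\varepsilon$. Inequality (C.1) follows from $\cos(\pi/P)\le1-2/P^2$.

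**The envelope.** Let

$$
h=\frac L{20\log\Lambda}\ge\frac{\lambda\Lambda}{40\log\Lambda},\qquad g(z)=\exp\big(\lambda(1-\cosh(z/h))\big).
$$

For large $C_1$,

$$
h/P\ge20q\lambda\ \text{ in Case 1},\qquad h/P\ge20\lambda\ \text{ in Case 2}. \tag{C.3}
$$

On the real line, $0<g\le1$. Also $g\ge1/e$ on $|t|\le h/\sqrt\lambda$, an interval longer than any given constant. For $|t|\ge L/4$ we have $\cosh(t/h)\ge\Lambda^5/2$. So for either offset,

$$
\sum_{t\in b+\mathbb Z,\ |t|>L/4}g(t)\le e^{-\lambda\Lambda^2}. \tag{C.4}
$$

For $|y|\le h$, we have $|g(t+\mathrm iy)|\le e^\lambda\exp(-\frac12\cosh(t/h))$. The integral of this bound over $t$ is at most $e^{2\lambda}$. Let $G$ be a product of $d$ real translates of $g$, and let $\hat G(\theta)=\int G(t)e^{-\mathrm i\theta t}dt$. Shifting the contour and applying Poisson summation give

$$
|\hat G(\theta)|\le e^{(d+1)\lambda-h|\theta|},\qquad\sum_{t\in b+\mathbb Z}G(t)e^{-\mathrm i\theta t}=\sum_{l\in\mathbb Z}e^{2\pi\mathrm ilb}\,\hat G(\theta+2\pi l). \tag{C.5}
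$$

**The signals and the blocks.** Put $w=gf$. Let $x$ be the sequence $w(t-b)\mathbf 1_{|t-b|\le L/4}$, normalized to unit norm and viewed in the window of length $L$ that starts at $-\lfloor L/2\rfloor$.

Index a block by $-2L\le t<2L$. Draw a center $z\in b+\mathbb Z$ with $|z|\le L/4$, with probability proportional to $g(z)$. Let $u$ be $x$ shifted by the integer $z-b$. Its starting position, counted from the beginning of the block, lies in $[L,2L]$. Define $x'$ and $u'$ in the same way from $w'=gf'$ and $b'$.

**The distance.** For an integer $\tau$, the function $t\mapsto f(t)f'(t-\tau-b')$ has frequencies in $(2\pi/P)\mathbb Z$. Its mean over a period of integers is $n/2$ times the left side of (C.1). In Case 1 this uses (C.2) with $\|m\|_1=2$.

By (C.3) and (C.5), the sum $\sum_tw(t)w'(t-\tau-b')$ equals this mean times $\int g(t)g(t-\tau-b')\,dt$, up to $O(L^{-10})$. The integral lies between $0$ and $\int g^2$. In the same way, both squared norms before normalization equal $\frac n2\int g^2+O(L^{-10})$, which exceeds two. By (C.4), truncation adds only another $O(L^{-10})$.

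Every correlation between $x$ and a shift of $x'$ is therefore at most $1-5\varepsilon^2+O(L^{-10})$. It follows that $\operatorname{dist}(x,x')>2\varepsilon$.

**The moments.** For $0\le j\le q$ and integers $t_1,\dots,t_j$, consider

$$
S_j=\sum_{z\in b+\mathbb Z}g(z)\prod_{l=1}^jw(t_l-z),\qquad W=\sum_{z\in b+\mathbb Z}w(-z)^2.
$$

Apart from truncation, the corresponding entry of $\mathbb Eu^{\otimes j}$ is $S_j/(S_0W^{j/2})$.

Expand the carriers into exponentials. Each of $S_j$ and $W$ becomes a combination of sums as in (C.5), with $d\le q+1$ and

$$
\theta=2\pi\langle m,a\rangle/P,\qquad\|m\|_1\le q.
$$

The absolute values of the coefficients sum to at most $n^q\le e^{q\lambda}$. Each coefficient depends on $\varphi$ only through $e^{\mathrm i\langle m,\varphi\rangle}$.

In Case 1, the terms with $m=0$ are the same under both hypotheses. For $m\ne0$, condition (C.2) places $\theta$ at distance at least $2\pi/P$ from $2\pi\mathbb Z$. The two hypotheses therefore differ by at most $Ce^{(2q+2)\lambda-2\pi h/P}$.

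In Case 2, the coefficients are the same under both hypotheses, and $|\theta|\le\pi$. The term $l=0$ in (C.5) does not depend on the offset. The remaining terms contribute at most $Ce^{(2q+2)\lambda-\pi h}$.

By (C.3), both differences are at most $e^{-10q\lambda}$. By (C.4), truncation changes each sum by at most $(q+1)n^qe^{-\lambda\Lambda^2}\le e^{-10q\lambda}$.

The truncated normalizers $S_0$ and $W$ are at least one, and every moment entry lies in $[-1,1]$. Corresponding entries of $\mathbb Eu^{\otimes j}$ and $\mathbb Eu'^{\otimes j}$ thus differ by at most $Cqe^{-10q\lambda}$. There are $(4L)^j$ entries, so

$$
\|\mathbb Eu^{\otimes j}-\mathbb Eu'^{\otimes j}\|_F\le Cq(4L)^{q/2}e^{-10q\lambda}\le e^{-q\lambda}.\qquad\square
$$
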